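# Learning from Collective Behavior without Independent Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Wortman reduced learning from collective behavior to learning a single strategy from I.I.D. data, assuming that the population can be restarted independently from a fixed distribution. We give a polynomial-time reduction without that assumption. Restarts may be adversarial or absent, the dynamics need not mix, and the learned model is accurate for the average of the start distributions encountered. The cost is quadratic in the sample size of the I.I.D. learner, and no efficient black-box reduction has a smaller exponent. We apply the method to forecasting from a single trajectory.

## 1 Introduction

Records of collective behavior seldom consist of independent trials. A market or an online community has one history, and even in the laboratory the conditions of a session are often chosen in light of earlier sessions. Yet most efficient learning algorithms are known to work only on independent examples.

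Kearns and Wortman [15] introduced a model in which $N$ agents repeatedly react to the population state, each using an unknown probabilistic strategy from a known class $\mathcal C$. Their main general result (Theorem 6 of [15]) is that if $\mathcal C$ is polynomially learnable from I.I.D. examples, then one can learn in polynomial time to simulate $T$-step trajectories of the population. The proof keeps one transition from each of many independent trajectories. They also propose a model with no resets, but treat it only for two particular strategy classes.

In this paper we show that the reduction does not need independent trajectories. We allow the start distribution of each episode to be an arbitrary function of the past, and measure accuracy under the average of these distributions. When they are all equal, we recover the theorem of [15]. When each episode begins where the previous one ended, we obtain a guarantee for a single unbroken trajectory.

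To see the difficulty, imagine a population in which some agents copy what others did a few steps earlier. Later states then reveal the outcomes of earlier random choices, so the observed actions are not independent given the observed states. An I.I.D. learner promises nothing on such data, and waiting may not help, since a population can remember an event forever. However, a state holds only $N\log_2 K$ bits, where $K$ is the number of actions. A few states can therefore reveal very little about a typical choice in a long history. We use this to show that a small random subsample of any history is statistically close to a true I.I.D. sample.

Work since [15] has greatly improved the dependence on the horizon when trajectories are independent. There are horizon-free bounds for maximum likelihood [9] and for deterministic classes [13, 16]. For arbitrary classes of probabilistic binary strategies, Doron-Arad, Mehalel and Mossel [8] identify the one-step KL accuracy that a reduction needs, again using one transition per independent trajectory. Results for dependent data typically rely on mixing [23], on a specific model [11, 21], or on a simulator and an empirical risk minimizer [22].

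Two lines of work are closest to ours. Foster, Han, Qian and Rakhlin [10] *assume* an oracle that is accurate on adaptively chosen past inputs. Maximum likelihood provides one for finite classes, but may be intractable. We construct such an estimator efficiently from any efficient I.I.D. learner. Blanc, Lange, Malik and Tan [2] and Blanc and Valiant [3] use subsampling to neutralize an adversary who adaptively corrupts an I.I.D. sample. We use the same operation in a setting with no underlying I.I.D. sample.

Our main contributions are:

- A polynomial-time reduction to I.I.D. learning that allows arbitrary restarts or none (Theorem 7).
- A lower bound showing that its quadratic cost is necessary for black-box reductions (Theorem 8).
- An exact characterization of efficient online learning of probabilistic strategies, which yields general results in the no-reset model of [15] (Theorem 11 and its corollaries).

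The no-reset model of [15] asks for accuracy from the *last* state observed, whereas Theorem 7 gives accuracy from a *typical* one. An adaptation of a construction of Blum [4] shows that, if one-way functions exist, I.I.D. learnability alone cannot give the former in polynomial time (Proposition 14).

Section 2 defines the models, Section 3 gives the reduction, Section 4 treats forecasting, and Section 5 concludes. The two negative results are proved in the appendix.

## 2 The Model

### 2.1 Strategies and Trajectories

Let $\mathcal S$ be a set of $K\ge2$ actions, let $\mathcal X=\mathcal S^N$ be the set of population states, and put
$$b=\ln|\mathcal X|=N\ln K .$$
A *strategy* $c$ maps each state $x$ to a distribution $c(x)$ on $\mathcal S$. Given $\vec c\in\mathcal C^N$ and a distribution $P$ on $\mathcal X$, a *$T$-trajectory* $\langle s^0,\dots,s^T\rangle$ is generated by drawing $s^0\sim P$ and then, at each step, drawing $s_i^{t+1}\sim c_i(s^t)$ independently for all agents $i$. We denote its law by $Q_{\vec c,P}$. For a randomized model $\hat M$ that extends a start state to a trajectory, $Q_{\hat M,P}$ is defined in the same way.

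We write $d(p,q)=\frac12\|p-q\|_1$. "Polynomial" means polynomial in $N$, $K$, $T$, the dimension of $\mathcal C$, and the inverses of the accuracy and confidence parameters. Strategies output by efficient algorithms must be samplable in polynomial time. Algorithms are clocked, so that they return some such strategy on every input.

**Definition 1** *An **I.I.D. learner** for $\mathcal C$ with sample size $m(\gamma)$ is an algorithm $A$ with the following property. For every $c\in\mathcal C$, every distribution $D$ on $\mathcal X$ and every $\gamma>0$, given $m(\gamma)$ independent pairs $(x,y)$ with $x\sim D$ and $y\sim c(x)$, it outputs a strategy $h$ with*
$$\mathrm E\,\mathrm E_{x\sim D}\,d(c(x),h(x))\le\gamma .$$
*If some such $A$ runs in polynomial time, $\mathcal C$ is **polynomially learnable**.*

This is equivalent to Definition 5 of [15]. In one direction, run their learner with accuracy $\gamma$ and failure probability $\gamma/2$. In the other, apply Markov's inequality.

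### 2.2 Learning from Adaptive Episodes

**Definition 2** *Random $T$-trajectories $Z_1,\dots,Z_n$ are **adaptive episodes** of $\vec c$ if, given $Z_1,\dots,Z_{e-1}$, the episode $Z_e$ has law $Q_{\vec c,P_e}$, where $P_e$ is an arbitrary function of $Z_1,\dots,Z_{e-1}$. Let $\bar P=\frac1n\sum_eP_e$. The class $\mathcal C$ is **polynomially learnable from adaptive episodes** if there is a polynomial-time algorithm that, for every $\vec c\in\mathcal C^N$ and every rule for choosing the $P_e$, outputs a polynomial-time model $\hat M$ such that, with probability at least $1-\delta$,*
$$\|Q_{\hat M,\bar P}-Q_{\vec c,\bar P}\|_1\le\epsilon .$$

The rule is unknown to the learner. It may depend on $\vec c$ and need not be efficiently computable. Two cases are of special interest.

- **Independent resets.** If $P_e=P$ for all $e$, then $\bar P=P$, and we have exactly the learning model of [15].
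- **One trajectory.** If $P_e$ is the point mass at the last state of $Z_{e-1}$, the data form a single trajectory of length $nT$. The model must reproduce the law of a *fresh* $T$-step run from the start of a typical episode. Replaying the data does not achieve this, since every state may have been visited only once.

### 2.3 The No-Reset Variant

The following criterion is from Section 2.3 of [15].

**Definition 3** *The class $\mathcal C$ is **polynomially learnable without resets** if there is a polynomial-time algorithm that watches a single trajectory of any $\vec c\in\mathcal C^N$ from any start state, stops at a time $t$ of its choice, and outputs a polynomial-time model. With probability at least $1-\delta$, the model's law for the $T$ steps following $s^t$ must be within $\mathcal L_1$ distance $\epsilon$ of the true law.*

## 3 A Reduction to I.I.D. Learning

We first show that subsampling removes the dependence between actions and later states. We then apply this to one agent, and finally to the whole population.

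### 3.1 Decoupling by Subsampling

For an event $B$, let $\Pr_B$ and $\mathrm E_B$ denote probability and expectation conditioned on $B$. Our first lemma is a sequential form of a standard entropy argument, familiar from parallel repetition [19].

**Lemma 4** *Let $G_1,U_1,\dots,G_L,U_L$ be finite-valued random variables, and let $F_t$ be the list of those preceding $U_t$. Let $W$ be a function of the whole sequence taking at most $e^w$ values, and let $B$ be an event determined by the sequence with $\Pr(B)\ge\delta$. Then*
$$\sum_{t=1}^L\mathrm E_B\,\mathrm{KL}\big(\Pr\nolimits_B(U_t\in\cdot\mid F_t,W)\,\big\|\,\Pr(U_t\in\cdot\mid F_t)\big)\le w+\ln(1/\delta).$$

**Proof:** Fix a value $\omega$ with $\Pr_B(W=\omega)>0$. The divergence of the law of the sequence conditioned on $B\cap\{W=\omega\}$ from its unconditioned law is exactly
$$\ln\frac1{\Pr(B)}+\ln\frac1{\Pr_B(W=\omega)} .$$
Expand this divergence by the chain rule, and discard the nonnegative terms belonging to the $G_t$. Now average over $\omega$ under $\Pr_B$. The remaining terms give the left side of the lemma. The display averages to $\ln(1/\Pr(B))$ plus the entropy of $W$ under $\Pr_B$, and that entropy is at most $w$. ■

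Let $\kappa$ map $\mathcal X$ to distributions on a set $\mathcal Y$ with $|\mathcal Y|\le|\mathcal X|$. A *stream* for $\kappa$ is a random sequence $(x_1,y_1),\dots,(x_L,y_L)$ in which $y_t$ has law $\kappa(x_t)$ given $x_t$ and all earlier pairs. Nothing is assumed about how the $x_t$ arise.

Draw $\tau_1,\dots,\tau_m$ uniformly from $\{1,\dots,L\}$, independently of each other and of the stream. Define the *subsample* $W$ and the *relabeled subsample* $\tilde W$ by
$$W=\big((x_{\tau_j},y_{\tau_j})\big)_{j\le m},\qquad \tilde W=\big((x_{\tau_j},\tilde y_j)\big)_{j\le m},$$
where the $\tilde y_j\sim\kappa(x_{\tau_j})$ are fresh independent draws. Given the stream, $\tilde W$ is a true I.I.D. sample for the empirical distribution of $x_1,\dots,x_L$. The learner can obtain only $W$.

**Lemma 5** *Let $V$ be a function of the stream taking at most $e^v$ values, and let $B$ be an event determined by the stream with $\Pr(B)\ge\delta$. When the stream is drawn from $\Pr_B$, the laws of $(V,W)$ and $(V,\tilde W)$ satisfy*
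$$\mathrm{KL}\big((V,W)\,\|\,(V,\tilde W)\big)\le\frac{m\,(2mb+v+\ln(1/\delta))}{L}.$$

**Proof:** Appending $\tau=(\tau_1,\dots,\tau_m)$ to both sides can only increase the divergence. The variables $\tau,V,x_{\tau_1},\dots,x_{\tau_m}$ have the same joint law on both sides. By the chain rule, the divergence is therefore at most
$$\sum_{j=1}^m\mathrm E_B\,\mathrm{KL}\big(\Pr\nolimits_B(y_{\tau_j}\in\cdot\mid\tau,x_{\tau_j},W_j)\,\big\|\,\kappa(x_{\tau_j})\big),$$
where $W_j=\big(V,(x_{\tau_k})_{k\ne j},(y_{\tau_k})_{k<j}\big)$.

Fix $j$ and condition on the times $\tau_k$ with $k\neq j$. Then $W_j$ is a function of the stream that takes at most $e^{v+2mb}$ values and does not involve $\tau_j$. Since $\tau_j$ is uniform and independent of the stream, the $j$th term becomes
$$\frac1L\sum_{t=1}^L\mathrm E_B\,\mathrm{KL}\big(\Pr\nolimits_B(y_t\in\cdot\mid x_t,W_j)\,\big\|\,\kappa(x_t)\big).$$
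By convexity, the $t$th summand does not decrease if we also condition on all pairs before time $t$. Lemma 4, with $G_t=x_t$ and $U_t=y_t$, bounds the result by $(2mb+v+\ln(1/\delta))/L$. Summing over $j$ completes the proof. ■

We transfer error bounds using the following standard inequality. For distributions $\mu,\nu$ and any function $f$ with values in $[0,1]$,
$$\Big|\sqrt{\mathrm E_\mu f}-\sqrt{\mathrm E_\nu f}\Big|\le\|\sqrt\mu-\sqrt\nu\|_2\le\sqrt{\mathrm{KL}(\mu\|\nu)} .\tag{1}$$
The first step is the triangle inequality for the vectors $\sqrt{\mu f}$ and $\sqrt{\nu f}$. The second is the usual comparison of Hellinger distance with KL divergence.

### 3.2 A Reduction for a Single Agent

**Corollary 6** *Let $A$ be an I.I.D. learner for $\mathcal C$, and let $m=m(\gamma)$. For any stream for $c\in\mathcal C$ of length $L\ge3m^2b/\gamma$, the strategy $h=A(W)$ satisfies*
$$\mathrm E\,\frac1L\sum_{t=1}^Ld(c(x_t),h(x_t))\le4\gamma .$$

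**Proof:** Let $f(x,W)$ be the mean of $d(c(x),A(W)(x))$ over the coins of $A$, and let $t$ be an independent uniform time. Conditioning on the stream and applying Definition 1 gives $\mathrm Ef(x_t,\tilde W)\le\gamma$. Apply Lemma 5 with $V=x_t$ and $\delta=1$, and average over $t$. This shows that the divergence of $(x_t,W)$ from $(x_t,\tilde W)$ is at most $\gamma$. By (1), $\mathrm Ef(x_t,W)\le(2\sqrt\gamma)^2$. ■

### 3.3 A General Reduction

Corollary 6 concerns only states that were actually visited. A fresh run will usually leave those states at once, so a second decoupling step is needed.

List the $L=nT$ transitions $(s^t,s^{t+1})$ of the observed episodes in order. They form a stream for $\kappa(x)=c_1(x)\times\dots\times c_N(x)$. Our model $\hat M$ stores this stream and performs a form of bagging [6]. On each call it does the following:

1. Draw a new subsample $W$ of size $m$.
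2. For each agent $i$, run $A$ on $W$, keeping only coordinate $i$ of each label, to obtain $h_i$.
3. Simulate $\vec h=(h_1,\dots,h_N)$ for $T$ steps from the given start state.

**Theorem 7** *Let $A$ be an I.I.D. learner for $\mathcal C$, and let $m=m(\epsilon/(36NT))$. Given any*
$$n\ \ge\ \frac{36}{\epsilon}\Big(1+\frac mT\Big)\Big(2mN\ln K+\ln\frac1\delta\Big)$$
*adaptive episodes of any $\vec c\in\mathcal C^N$, with probability at least $1-\delta$ the model above satisfies $\|Q_{\hat M,\bar P}-Q_{\vec c,\bar P}\|_1\le\epsilon$. In particular, every polynomially learnable class is polynomially learnable from adaptive episodes.*

**Proof:** We begin with a truncated form of the usual step-by-step comparison of two policies (see, e.g., [20]). For a trajectory $z=\langle s^0,\dots,s^T\rangle$ and strategies $\vec h$, put
$$a_t=\sum_{i=1}^Nd(c_i(s^t),h_i(s^t)),\qquad \phi(z,\vec h)=\min\Big\{1,\sum_{t<T}a_t\Big\}.$$
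Run $\vec c$ and $\vec h$ from a common start state drawn from some $P$, coupling each agent's actions optimally for as long as the runs agree. Let $z$ be the run of $\vec c$. If the runs agree through time $t$, they separate at the next step with conditional probability at most $a_t$. The probability that they ever separate is thus at most
$$\Pr\Big(\sum_{t<T}a_t>1\Big)+\mathrm E\sum_{t<T}a_t\,\mathrm I\Big(\sum_{u\le t}a_u\le1\Big),$$
where $\mathrm I$ is the indicator function. Each of these two terms is at most $\mathrm E\,\phi(z,\vec h)$. Hence, for every $P$,
$$\|Q_{\vec h,P}-Q_{\vec c,P}\|_1\le4\,\mathrm E_{z\sim Q_{\vec c,P}}\,\phi(z,\vec h).\tag{2}$$

Let $\Delta$ be the mean of $\|Q_{\vec h,\bar P}-Q_{\vec c,\bar P}\|_1$ over the randomness in steps 1 and 2. It is a function of the stream, and by convexity it bounds the error of $\hat M$. Let $B$ be the event that $\Delta>\epsilon$, and suppose for contradiction that $\Pr(B)>\delta$.

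Draw the stream from $\Pr_B$, and draw $W$ and $\tilde W$ as above. Choose $e$ uniformly from $\{1,\dots,n\}$, and draw a fresh trajectory $Z'\sim Q_{\vec c,P_e}$. Let $f(z,W)\in[0,1]$ be the mean of $\phi(z,\vec h)$ over the coins of $A$ when $\vec h$ is computed from $W$. We compare the mean of $f$ on the three pairs
$$(Z_e,\tilde W),\qquad(Z_e,W),\qquad(Z',W).$$

*The first pair.* Let $D$ be the empirical distribution of $x_1,\dots,x_L$. Given the stream, $\tilde W$ is independent of $e$ and supplies each agent with an I.I.D. sample for $D$. Therefore
$$\mathrm E_Bf(Z_e,\tilde W)\le T\sum_{i=1}^N\mathrm E_B\,\mathrm E_{x\sim D}\,d(c_i(x),h_i(x))\le\frac\epsilon{36}.$$

*From the first pair to the second.* Apply Lemma 5 with $V=Z_e$ and $v=(T+1)b\le2Tb$, and average over $e$. This gives
$$\mathrm{KL}\big((Z_e,W)\,\|\,(Z_e,\tilde W)\big)\le\frac{m(2mb+2Tb+\ln(1/\delta))}{nT}\le\frac\epsilon{36}.$$

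*From the second pair to the third.* Fix $\tau$, so that $W$ is a function of the episodes taking at most $\exp(2mb)$ values. Append $e$ and $F_e=(Z_1,\dots,Z_{e-1})$ to both pairs. Given $(e,F_e,W)$, the law of $Z'$ is $Q_{\vec c,P_e}=\Pr(Z_e\in\cdot\mid F_e)$, while that of $Z_e$ is $\Pr_B(Z_e\in\cdot\mid F_e,W)$. Apply Lemma 4 with $U_e=Z_e$ and constant $G_e$, and average over $\tau$. This gives
$$\mathrm{KL}\big((Z_e,W)\,\|\,(Z',W)\big)\le\frac{2mb+\ln(1/\delta)}{n}\le\frac\epsilon{36}.$$

Two applications of (1) now yield $\mathrm E_Bf(Z',W)\le(3\sqrt{\epsilon/36})^2=\epsilon/4$. On the other hand, given the stream, $Z'$ has law $Q_{\vec c,\bar P}$ and is independent of $W$. So (2) gives $\mathrm E_B\Delta\le4\,\mathrm E_Bf(Z',W)\le\epsilon$, contradicting the definition of $B$. ■

The proof bounds the mean error of $\vec h$ itself. By Markov's inequality, one may therefore run steps 1 and 2 just once, with $\epsilon\delta$ in place of $\epsilon$, and obtain error $\epsilon$ with probability $1-2\delta$. The output is then one fixed strategy per agent, and these lie in $\mathcal C$ whenever $A$ is proper.

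### 3.4 The Quadratic Cost Is Necessary

With independent resets, one can take one example from each of $m$ episodes. Theorem 7 uses a number of episodes quadratic in $m$, and the next result shows that this cannot be avoided. A *black-box reduction* is an algorithm whose only access to the class is an oracle for an I.I.D. learner. Both the reduction and its model may call the oracle on arbitrary samples, including altered or invented ones.

**Theorem 8** *Let $K=5$ and $T=1$. Consider a black-box reduction that observes $n$ adaptive episodes and takes at most $R$ steps, including one run of its model. Let $k=\lceil\log_2(16R)\rceil$, let $q\ge256k$ be a multiple of $8$, and suppose that*
$$n\le\min\Big\{\frac{q^2N}{4096\,k},\ 5^{\lfloor N/2\rfloor}\Big\}.$$
*Then there are a class, an I.I.D. learner for it with $m(\gamma)=\lceil25q/\gamma^2\rceil$, a population and a restart rule for which $\mathrm E\|Q_{\hat M,\bar P}-Q_{\vec c,\bar P}\|_1\ge1/4$. This holds even if only the start state and the first agent's action are compared.*

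The proof is in Appendix A. For such a learner and constant accuracy, Corollary 6 needs $O(q^2N)$ observations, so it is optimal up to the factor $\log R$. Taking $q$ to be a large power of $N$ also shows that, for any $\alpha>0$, no polynomial-time black-box reduction can replace the bound in Theorem 7 by $m^{2-\alpha}\,\mathrm{poly}(N,K,T,1/\epsilon,1/\delta)$.

## 4 Learning Without Resets

Forecasting presents two difficulties: the observed actions are random, and the population may move to states unlike any seen so far. We now show that I.I.D. learnability accounts completely for the first.

### 4.1 A Characterization of Online Learning

**Definition 9** *The class $\mathcal C$ is **polynomially learnable online** if for every $\epsilon$ there are a polynomial $L$ and a polynomial-time algorithm with the following property. In round $t$ the algorithm announces a strategy $g_t$, an adaptive adversary picks $x_t$, and the algorithm sees $x_t$ and $y_t\sim c(x_t)$. For every $c\in\mathcal C$ and every adversary, $\mathrm E\frac1L\sum_{t\le L}d(c(x_t),g_t(x_t))\le\epsilon$.*

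The next definition extends Littlestone's mistake-bound model [17]. Here the learner is simply told the action probabilities, up to a small error.

**Definition 10** *A **correction** to a strategy $g$ is a state $x$ together with a probability vector $p$ such that $d(c(x),g(x))>\eta$ and $d(c(x),p)\le\rho$. The class $\mathcal C$ is **polynomially correctable** if for all $\eta,\delta$ there are polynomial bounds $M$ and $1/\rho$ and a polynomial-time algorithm with the following property. The algorithm announces a strategy and revises it after each correction. For every $c\in\mathcal C$ and every adaptive teacher, the probability that it receives $M$ corrections is at most $\delta$.*

**Theorem 11** *A class is polynomially learnable online if and only if it is both polynomially learnable and polynomially correctable. Every such class is polynomially learnable without resets.*

**Proof:** *Sufficiency.* Take the correcting algorithm with $\eta=\delta=\epsilon/8$, and assume without loss of generality that $\rho\le\eta$. Put $J=\lceil M/\eta\rceil$ and $\gamma=\eta\rho/(6J)$. Divide time into $J$ blocks, each of the length required by Corollary 6 for accuracy $\gamma$. Throughout a block, announce the correcting algorithm's current strategy $g$.

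As in the delayed reductions of [10], we use an estimate of the past as feedback. At the end of the block, compute $h$ from that block by Corollary 6, and pick a uniformly random state $u$ of the block. Let $p$ and $p'$ be the empirical distributions of $\lceil K/\gamma^2\rceil$ draws from $h(u)$ and $g(u)$ respectively. If $d(p,p')>3\eta$, submit $(u,p)$ as a correction. Stop updating after $M$ submissions.

An empirical distribution of this many draws has expected error at most $\gamma$. Applying Corollary 6 conditionally on the earlier blocks, we get
$$\mathrm E\,d(p,c(u))\le5\gamma,\qquad\mathrm E\,d(p',g(u))\le\gamma .$$
So, except with probability $6J\gamma/\rho=\eta$, both distances are at most $\rho$ in every block. In that case every submission is a valid correction, since $3\eta-2\rho\ge\eta$. Now apply Definition 10 to the teacher who follows our procedure but halts before any invalid submission. Except with further probability $\eta$, there are fewer than $M$ submissions, and every block without one has $d(c(u),g(u))\le5\eta$.

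The expected average of $d(c(u),g(u))$ over the blocks is therefore at most $5\eta+M/J+2\eta\le\epsilon$. Since $g$ is fixed during a block and $u$ is uniform in it, this equals the expected online error.

*Necessity.* Given an online learner, feed it I.I.D. examples and output $g_t$ for a uniformly random $t$. This is an I.I.D. learner.

For correctability, run the online learner with $\epsilon=\eta\delta/2$, and set $M=L$ and $\rho=\delta/(2L)$. On a correction $(x,p)$, feed it $x$ with a label drawn from $p$. This run can be coupled to one with labels drawn from $c(x)$ so that the two differ with probability at most $L\rho=\delta/2$. If the teacher stops early, pad the second run with arbitrary states. In that run, $L$ corrections force the average error above $\eta$, which has probability at most $\delta/2$ by Markov's inequality.

*Learning without resets.* Run one online learner per agent along the trajectory, with accuracy $\epsilon'=\epsilon\delta/(2NT)$, restarting the learners every $L$ rounds. Their total expected error over the first $LT$ steps is at most $NLT\epsilon'$. Stop at time $jT$, where $j$ is uniform in $\{0,\dots,L-1\}$. The model continues to run the learners, drawing each agent's action from its announced strategy and feeding the results back to them.

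Couple this simulation with the true continuation, using the same coins for the learners. The probability that they separate within $T$ steps is at most the expected total online error on those steps of the true continuation. Averaged over $j$, this is at most $NT\epsilon'$. The expected $\mathcal L_1$ error is thus at most $\epsilon\delta$, and Markov's inequality finishes the proof. ■

### 4.2 Two Consequences

First, a polynomially long trajectory always contains enough information for forecasting.

**Corollary 12** *Every polynomially learnable class can be learned without resets from a prefix of polynomial length, if the learner and its model have unlimited computing time.*

**Proof:** The number of rounds used in Theorem 11 does not depend on the running time of the correcting algorithm, so an inefficient one suffices. Let $m=m(\eta/4)$, $\rho=\eta/8$ and $M=\lceil4mb/\eta^2\rceil$.

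Following an idea of Benedek and Itai [1], run $A$ on every possible sample of size $m$. Averaging each output over the coins of $A$ gives at most $e^{2mb}$ strategies, which we treat as experts. On a correction $(x,p)$, a strategy $h$ suffers the convex loss $d(h(x),p)\in[0,1]$. Over $M$ rounds, the exponentially weighted average of the experts has regret at most $\sqrt{Mmb}$ [7, Theorem 2.2].

Suppose it receives $M$ corrections. Its total loss then exceeds $M(\eta-\rho)$. By Definition 1, applied to the empirical distribution of the $M$ corrected states, some expert has total loss at most $M(\eta/4+\rho)$. Hence $M\eta/2<\sqrt{Mmb}$, contradicting the choice of $M$. ■

Second, existing algorithms can be combined without examining how they work. For a class $\mathcal F$ of Boolean functions on $\{0,1\}^N$, a *noisy $\mathcal F$-strategy* computes some $f\in\mathcal F$ and flips the result with some probability $\nu\in[0,1/2]$. Each agent has its own unknown $f$ and $\nu$.

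**Corollary 13** *Suppose that $\mathcal F$ has a polynomial-time learner with a polynomial mistake bound. Suppose also that $\mathcal F$ is PAC learnable under random classification noise of any rate at most $\nu_0<1/2$, in time polynomial in $1/(1-2\nu_0)$ and the other parameters. Then noisy $\mathcal F$-strategies are polynomially learnable without resets.*

**Proof:** We check the two conditions of Theorem 11. Run the noise-tolerant learner with $\nu_0=1/2-\gamma$, and with error and failure probability $\gamma$, to obtain $\hat f$. Let $\hat\nu$ be its disagreement rate on $\lceil1/\gamma^2\rceil$ fresh examples, and output $\hat f$ flipped with probability $\hat\nu$. If $\nu\le\nu_0$, both the error of $\hat f$ and $|\hat\nu-\nu|$ have expectation $O(\gamma)$. Otherwise the target and the output are both within $O(\gamma)$ of a fair coin in expectation. So the class is polynomially learnable.

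For correctability, take $\rho=\eta$. The first correction $(x,p)$ gives $\hat\nu=\min\{p_0,p_1\}$, which is within $\eta$ of $\nu$. From then on, announce the mistake-bound learner's hypothesis $\hat f$ flipped with probability $\hat\nu$. Every later correction is at a state where $\hat f\ne f$, and we pass it on as a mistake. ■

Linear threshold functions on $\{0,1\}^N$ with arbitrary weights satisfy both assumptions [18, 5]. Noisy threshold dynamics on any unknown weighted network can therefore be forecast in polynomial time from one trajectory.

### 4.3 A Limit on Forecasting

The correctability assumption cannot simply be dropped from the last assertion of Theorem 11.

**Proposition 14** *If one-way functions exist, there is a class of deterministic strategies with $K=2$ that is polynomially learnable but not polynomially learnable without resets, even for $T=1$.*

The proof, in Appendix B, arranges for the population itself to generate the hard sequence in Blum's separation of PAC learning from mistake-bound learning [4].

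## 5 Conclusions and Future Work

We have shown that the reduction from collective learning to I.I.D. learning holds without independent restarts, and that its dependence on the I.I.D. sample size is then quadratic. Our lower bound uses adversarial restarts, so a better exponent may be possible for one unbroken trajectory. We have not determined the best joint dependence on $N$, $T$ and $\epsilon$. It would also be useful to find conditions on the dynamics, weaker than mixing, that can replace correctability.

## A Proof of Theorem 8

We construct a random instance in which each start state carries encrypted copies of some earlier actions. The I.I.D. learner uses these copies to recognize labels that are not fresh.

### A.1 The Instance

Let $\mathcal S=\mathbb Z_5$ and $\mathcal C=\{c_0,c\}$. The strategy $c_0$ always plays $0$. Independently for each $x$, the distribution $c(x)$ is uniform on a uniformly random two-element subset of $\{1,2,3,4\}$. Agent 1 uses $c$, and all other agents use $c_0$.

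Write a state as $(t,z)$. Its first $\lfloor N/2\rfloor$ coordinates encode a *clock* $t\in\{1,\dots,5^{\lfloor N/2\rfloor}\}$, and $z\in\mathbb Z_5^r$ with $r=\lceil N/2\rceil$. For each clock $t$ and each $j\le r$, draw an independent uniform *pointer* $\pi(t,j)\in\{1,\dots,n\}$ and an independent uniform *pad* $\xi(t,j)\in\mathbb Z_5$.

Let $y_t$ be agent 1's action in episode $t$. Episode $t$ starts at $x_t=(t,z)$, where
$$z_j=\begin{cases}\xi(t,j)+y_{\pi(t,j)}&\text{if }\pi(t,j)<t,\\ \xi(t,j)&\text{otherwise.}\end{cases}$$

Join states $(t,z)$ and $(t',z')$ with $t'<t$ by an edge if $\pi(t,j)=t'$ for some $j$. Taking the least such $j$, the edge *claims* that the label of $(t',z')$ is $z_j-\xi(t,j)$. All claims between observed examples $(x_t,y_t)$ are true.

On a sample of size $m$, the learner $A$ follows the first applicable rule.

1. If some label is $0$, return $c_0$.
2. If $m>2^k$, return $c$.
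3. If there are fewer than $q$ distinct states, return the empirical label distribution at each state seen, and the uniform distribution elsewhere.
4. Retain the first example at each distinct state. Choose a maximal matching of these states by a fixed rule that ignores labels. *Refuse*, by returning $c_0$, if some retained example $(x,y)$ has $y$ outside the support of $c(x)$, or if the matching has at least $8k$ edges and fewer than $k$ false claims. Otherwise return $c$.

### A.2 Validity of the Learner

Fix the instance. Rule 1 handles the target $c_0$ exactly. Suppose the target is $c$ and $q\le m\le2^k$, and put $a=\sqrt{q/m}$.

Condition on the states in the sample. The claims of the matching concern distinct states, so they are independently false, each with probability at least $1/2$. By Hoeffding's inequality, rule 4 refuses with probability at most $e^{-9k/4}\le1/m\le a$.

For rule 3, let $H$ consist of the $q$ states of largest mass under $D$ (or all states, if there are fewer). Suppose first that $D(\mathcal X\setminus H)>2a$. Until $q$ distinct states have appeared, each draw is new with probability at least $2a$. By Markov's inequality, rule 3 applies with probability at most $q/(2am)=a/2$.

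Suppose instead that $D(\mathcal X\setminus H)\le2a$. Let $\mu$ and $\hat\mu$ be the true and empirical laws of an example, and let $h$ be the strategy described in rule 3. The triangle inequality gives
$$D(x)\,d(c(x),h(x))\le\sum_y|\mu(x,y)-\hat\mu(x,y)| .$$
Each term on the right has mean at most $\sqrt{\mu(x,y)/m}$. By Cauchy–Schwarz, the expected error on $H$ is at most $\sqrt{4q/m}=2a$, so rule 3 contributes at most $4a$.

In either case the expected error is at most $5a$. Thus $m(\gamma)=\lceil25q/\gamma^2\rceil$ examples suffice.

### A.3 Failure of the Reduction

The pads make the second part of each $x_t$ uniform given $c$, $\pi$ and the earlier episodes. Hence the episodes are independent of $\pi$. Given the episodes, the supports of the distributions $c(x)$ remain independent. At an unobserved state the support is uniformly distributed. At $x_t$ it consists of $y_t$ and a uniformly random one of the other three nonzero actions.

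Let $A_0$ be the oracle that follows rules 1 and 3 and otherwise refuses. It does not depend on the instance. Run the reduction with $A_0$, and then run its model with $A_0$ from a uniformly random $x_t$. Conditioning on the episodes, on $t$ and on all coins fixes the queries. Each query has size at most $R\le2^k$, so $A$ and $A_0$ can differ only under rule 4. For a query reaching that rule, call a retained example *genuine* if it is one of the observed pairs $(x_u,y_u)$.

Suppose at least $k$ retained examples are not genuine. Their states are distinct, and each has its label in the support with probability at most $1/2$, independently. So $A$ refuses except with probability $2^{-k}$.

Otherwise every matching has fewer than $k$ false claims, and there are at least $q/2$ genuine examples. Take $q/2$ of them and split them by clock into an early half and a late half. Process the late states in turn, revealing their pointers and matching each to an unmatched early state if possible. Until $16k$ edges have been found, at least $q/8$ early states are unmatched. Each attempt therefore succeeds with conditional probability at least
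$$1-\Big(1-\frac q{8n}\Big)^r\ge\frac12\min\Big\{1,\frac{rq}{8n}\Big\}.$$
By the assumptions on $q$ and $n$, a binomial variable with $q/4$ trials and this success probability has mean at least $32k$. By the Chernoff bound, we find $16k$ disjoint edges except with probability $e^{-4k}\le2^{-k}$. Every maximal matching then has at least $8k$ edges, and $A$ refuses.

It follows that the runs with $A$ and $A_0$ differ with probability at most $R\,2^{-k}\le1/16$.

With $A_0$, the model's law for agent 1's action at $x_t$ is independent of the second element of the support of $c(x_t)$, given the episodes. The three possibilities for $c(x_t)$ are at pairwise $\mathcal L_1$ distance $1$, so the expected $\mathcal L_1$ error is at least $1/2$. With $A$ it is therefore at least $1/2-2/16>1/4$. Since $\bar P$ is uniform on $x_1,\dots,x_n$, this bounds the error in the theorem from below on average over instances, and hence for some fixed instance. ■

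## B Proof of Proposition 14

### B.1 The Class

One-way functions yield a length-doubling pseudorandom generator $G$ [14]. Following [12], label a complete binary tree of depth $\lambda$ by giving the root a key $w\in\{0,1\}^\lambda$, and giving the children of a node labeled $u$ the two halves of $G(u)$. Number the leaves $0,\dots,2^\lambda-1$ from left to right.

Let $N=\lambda^2+\lambda+1$. The state $x_w(t)\in\{0,1\}^N$ consists of:

- the number $t$ in binary;
- for each non-root node on the path to leaf $t$, the label of its left sibling, or zeros if it has none;
- the first bit of the label of leaf $t-1$, or $0$ if $t=0$.

Every node whose leaves all precede $t$ lies in the subtree of a listed sibling. So from $x_w(t)$ one can efficiently compute $x_w(u)$ for any $u\le t$.

The strategy $c_{w,i}$ plays bit $i$ of $x_w(t+1)$ in state $x_w(t)$, for $t<2^\lambda-1$, and plays $0$ in every other state. Let $\mathcal C$ consist of these at most $N2^\lambda$ strategies. For population sizes not of the above form, let $\mathcal C$ contain only the zero strategy.

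### B.2 Learning from I.I.D. Examples

If no example has label $1$, output the zero strategy. Otherwise take the example with label $1$ whose first field is largest. Its state is $x_w(t^*)$ for some $t^*$. For each $j\le N$, form the hypothesis that plays $1$ at this state, plays bit $j$ of $x_w(t+1)$ at $x_w(t)$ for $t<t^*$, and plays $0$ elsewhere.

Each of these hypotheses is efficiently computable from $x_w(t^*)$, and the one with $j=i$ is consistent with the sample. Output any consistent one. For a fixed target, the output lies in a fixed set of at most $N2^\lambda+1$ hypotheses. By the union bound, $O((N+\ln(1/\gamma))/\gamma)$ examples give expected error at most $\gamma$.

### B.3 Hardness of Forecasting

For a uniformly random key, the label of leaf $t$ is pseudorandom given $x_w(t)$. To see this, replace the $\lambda$ outputs of $G$ along the path to leaf $t$ by uniform strings, one at a time from the root. Each replacement is computationally undetectable. After the last one, the label of leaf $t$ is independent of the sibling labels, which together with $t$ determine $x_w(t)$.

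Started at $x_w(0)$, the population $(c_{w,1},\dots,c_{w,N})$ passes through $x_w(1),x_w(2),\dots$ in order. Suppose a polynomial-time learner satisfies Definition 3 with $T=1$, $\epsilon=1/4$ and $\delta=1/8$, and always stops by time $\ell=\mathrm{poly}(\lambda)$. One draw from its model then equals the next state with probability at least $3/4$.

Choose $t$ uniformly from $\{0,\dots,\ell\}$. Given $x_w(t)$, reconstruct the trajectory up to time $t$ and run the learner on it. If the learner stops exactly at time $t$, output the last bit of one draw from its model. Otherwise output a random bit. This predicts the first bit of the label of leaf $t$ with probability at least $\frac12+\frac1{4(\ell+1)}$, contradicting its pseudorandomness. ■
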